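\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Le}{\mathcal L}
\newcommand{\Er}{\mathcal E}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\DeclareMathOperator{\osc}{osc}

\title{The critical acceleration of a free-will leader\\ in Cucker--Smale systems with hierarchy and delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Cucker--Smale model with hierarchical leadership, bounded distributed delay and potential $(1+r^2)^{-\beta}$, $0<\beta<1/2$, when the ultimate leader has bounded speed and acceleration $O(t^{-p})$. We prove that the velocities align in every flock if $p\ge\beta/(1-\beta)$. In dimension $d\ge3$ we construct, for every smaller $p$, a flock in which they do not. The threshold for $N$ agents is strictly below $\beta/(1-\beta)$ and, for $d\ge3$, tends to this value as $N\to\infty$. The same examples show that, for $d\ge3$, the optimal growth exponent of the diameter over all flocks with a leader of bounded speed is $1/(2-2\beta)$.
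\end{abstract}

\section{Introduction}

In the model of Cucker and Smale \cite{CS}, $N$ agents with positions $x_i\in\R^d$ and velocities $v_i\in\R^d$ relax their velocities towards one another at the rates
\begin{equation}\label{psi}
\psi_{ij}(t)=\psi(|x_i(t)-x_j(t)|),\qquad \psi(r)=(1+r^2)^{-\beta}.
\end{equation}
For $\beta\le1/2$ all initial data lead to a common velocity \cite{CS,HL}. Shen \cite{Shen} introduced a variant in which influence goes one way and the first agent may accelerate at will. We ask how fast this acceleration must decay if the other agents are to keep up.

\begin{Definition}
An \textbf{HL-flock} is a set of agents $[1,\dots,N]$, $N\ge2$, in which each $i\ge2$ has a nonempty \textbf{leader set} $\Le(i)\subseteq\{1,\dots,i-1\}$. Agent $1$ is the \textbf{ultimate leader}.
\end{Definition}

Throughout the paper $\psi$ is given by \eqref{psi} with $0<\beta<1/2$, and $\mu$ is a probability measure on a bounded interval $[0,\tau]$. For $t>0$ the system is
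\begin{equation}\label{sys}
\begin{aligned}
\dot x_i(t)&=v_i(t),\qquad \dot v_1(t)=f(t),\\
\dot v_i(t)&=\sum_{j\in\Le(i)}\int\psi_{ij}(t-\sigma)\,[v_j(t-\sigma)-v_i(t)]\,d\mu(\sigma),\qquad i\ge2,
\end{aligned}
\end{equation}
with $f$ continuous and with continuous initial data on $[-\tau,0]$. When $\mu$ has a bounded density, this is the model of Pignotti and Reche Vallejo \cite{PRV2}, after a rescaling of time that normalizes the mass of $\mu$. Dirac masses give the undelayed model of \cite{Shen} and the pointwise delay of \cite{PRV1}.

\begin{Definition}
A solution \textbf{aligns} if $\max_i|v_i(t)-v_1(t)|\to0$ as $t\to\infty$. The \textbf{threshold} $p_N$ is the infimum of the $p\ge0$ with the following property: in every HL-flock of $N$ agents in $\R^d$, every solution with $v_1$ bounded and $|f(t)|=O(t^{-p})$ aligns.
\end{Definition}

Shen proved alignment for $p>N-1$. In \cite{PRV1} the number $N$ is replaced by the depth of the flock. In \cite{PRV2} it is enough that $|f|=o(t^{1-N})$ and $t^{N-2}|f|\in L^1$. The last two papers allow any non-increasing potential with divergent tail. In discrete time, Li and Xue \cite{LX} obtained alignment under rooted leadership for summable accelerations, under conditions on the data or on $\beta$; see also \cite{Dong}. All these conditions on $f$ make the leader's velocity converge, so in particular its speed is bounded. For recent work on leadership and delay we refer to \cite{Ci,CCP}. Both \cite{Shen} and \cite[Remark 4.3]{PRV1} interpret their hypothesis as saying that a larger flock needs a steadier leader. We know of no earlier example showing that this is so.

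We will prove that it is so, and that the effect saturates. Put
\[
p_*=\frac{\beta}{1-\beta}\in(0,1).
\]
Our main result (Theorems \ref{upper} and \ref{lower}) is that, with constants $c,C>0$ depending only on $\beta$,
\begin{equation}\label{main}
p_N\le p_*-c\,p_*^{\,N}\quad\text{for all }d\ge1,\qquad\qquad p_N\ge p_*-\frac CN\quad\text{for }d\ge3 .
\end{equation}
Thus, for leaders of bounded speed, the exponent $N-1$ can be lowered to $p_*$ for all flocks at once. For $d\ge3$ it cannot be lowered further, and the sequence $p_N$ takes infinitely many values. Our examples start from rest, and the speed of their leader is as small as we please.

The same theorems settle how fast a leader of bounded speed can spread a flock. Whatever $f$ is, the diameter is $O(t^{1/(2-2\beta)+\varepsilon})$ for every $\varepsilon>0$. For $d\ge3$ no smaller exponent is valid for all flocks. If the bound on the speed is dropped, the threshold becomes $2\beta$ for every flock (Proposition \ref{free}), and the dependence on $N$ disappears.

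Here is the heuristic reason for the value $p_*$. When $v_1$ runs slowly round a closed loop, a follower at distance $R$ is displaced by about $R^{4\beta-1}$. By time $t$ the leader can complete about $t^{1-p}$ loops. If all displacements pointed outwards, we would have $R^{2-4\beta}\approx t^{1-p}$, and the lag in velocity $R^{2\beta}t^{-p}$ would be of order one for $p=p_*$. However, an agent that sees its leaders as a single point is displaced \emph{tangentially}, to leading order. This is why no fixed flock reaches $p_*$. To approach $p_*$ we build a cascade of agents at widely separated scales, in which each level converts the tangential motion of the next one into radial motion.

Induction along the hierarchy goes back to \cite{Shen}, and the use of a primitive of $\psi$ to \cite{HL}. Producing motion along Lie brackets by oscillating inputs is classical in control theory \cite{KJ,SL}. Brackets appear in a different hierarchical model in \cite{BHPT}. We also use Young's inequality \cite{Young}, the Chow--Rashevskii theorem \cite{Mont} and Whitehead's first lemma \cite{Jac}.

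Section \ref{s2} collects some estimates and identities for \eqref{sys}. In Section \ref{s3} we prove the upper bounds. In Section \ref{s4} we construct the cascade and prove the lower bounds.

\section{Preliminary properties}\label{s2}

We write
\[
\alpha=2\beta\in(0,1),\qquad \gamma=\frac1{2(1-\alpha)},\qquad\text{so that}\qquad p_*=\frac{\alpha}{2-\alpha}=\frac{\alpha\gamma}{1+\alpha\gamma}.
\]
Note that $\psi(r)\ge(1+r)^{-\alpha}$ and $|\psi^{(k)}(r)|\le C_k(1+r)^{-\alpha-k}$ for $k\ge0$. We also set
\[
R(T)=1+\max_{-\tau\le t\le T}\max_{i,j}|x_i(t)-x_j(t)|,\qquad \theta(T)=1+\int_0^T|f|,\qquad w=\max_i|v_i-v_1| .
\]

The equation of agent $i\ge2$ has the form $\dot v_i=a(t)(\tilde v(t)-v_i)$, where $a>0$ and $\tilde v$ is an average of past velocities of its leaders. By induction on $i$, if $V$ bounds $|v_1|$ and all the initial speeds, then $V$ bounds all speeds at all times (compare \cite[Proposition 2.2]{PRV2}).

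\begin{Lemma}\label{vel}
Let $t_0\ge\tau$ and $A\ge1$. Assume that $\psi_{ij}\ge1/A$ on $[t_0-\tau,t_1]$ whenever $j\in\Le(i)$, and set
\[
G(t)=e^{-\frac{t-t_0}{2A}}\max_{[t_0-\tau,t_0]}w+\int_{t_0-\tau}^te^{-\frac{t-s}{2A}}|f(s)|\,ds .
\]
Then $|v_j(t-\sigma)-v_i(t)|\le CG(t)$ for all $i,j$, $t\in[t_0,t_1]$ and $\sigma\in[0,\tau]$, where $C$ depends only on $N$ and $\tau$. The same holds if several agents with a common trajectory play the role of the ultimate leader.
\end{Lemma}

\begin{proof}
We have $\dot G=-G/(2A)+|f|$. For $t\ge t_0$, both $G(t-\sigma)$ and $|v_1(t)-v_1(t-\sigma)|$ are at most $e^\tau G(t)$. So it is enough to show that $w_i=v_i-v_1$ satisfies $|w_i|\le C_iG$ on $[t_0-\tau,t_1]$.

Take $C_1=0$ and assume that $|w_j|\le C_{i-1}G$ for $j<i$. Then
\[
\dot w_i=-aw_i+a\tilde w-f,\qquad a(t)\ge1/A,\qquad |\tilde w|\le e^\tau(C_{i-1}+1)G .
\]
With $C_i=2e^\tau(C_{i-1}+1)$ we get $C_i\dot G\ge-aC_iG+a|\tilde w|+|f|$. Since $|w_i|\le G$ up to time $t_0$, comparison gives $|w_i|\le C_iG$.
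\end{proof}

Take $t_0=\tau$, $t_1=T$ and $A=R(T)^\alpha$. Integrating $G$, we find
\begin{equation}\label{L1}
\int_0^Tw\le CR(T)^\alpha\theta(T).
\end{equation}
Splitting the integral that defines $G(T)$ at $T/2$, we also find, for $0<p<1$ and $\varepsilon>0$,
\begin{equation}\label{crit}
|f(t)|=O(t^{-p})\ \text{ and }\ R(T)^\alpha=O(T^{p-\varepsilon})\quad\Longrightarrow\quad w(T)=O(T^{-\varepsilon}).
\end{equation}

The next lemma turns the delay into exact derivatives and a small remainder. For a function $\varphi$ put $\bar\varphi(t)=\int\!\int_{t-\sigma}^t\varphi(s)\,ds\,d\mu(\sigma)$, and let $\bar\tau=\int\sigma\,d\mu(\sigma)$. For $i\ge2$ define
\[
S_i=\sum_{j\in\Le(i)}\psi_{ij},\qquad \pi_{ij}=\frac{\psi_{ij}}{S_i},\qquad F_i=\sum_{j\in\Le(i)}\psi_{ij}(v_j-v_i),\qquad u_i=v_i+\bar F_i .
\]

\begin{Lemma}\label{delay}
Assume that all speeds are at most $V$. Then $u_i$ and $\bar v_i$ are bounded and, for $t\ge\tau$,
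\begin{equation}\label{id}
v_i=\sum_{j\in\Le(i)}\pi_{ij}v_j-\frac{\dot u_i}{S_i}-\dot{\bar v}_i+\Er_i,
\end{equation}
where, with $C$ depending only on $V$ and $\tau$,
\begin{equation}\label{err}
|\Er_i(t)|\le C\,\osc_{[t-\tau,t]}v_i\;\sum_{j\in\Le(i)}\frac{\int_{t-\tau}^t|v_i-v_j|}{1+|x_i(t)-x_j(t)|}.
\end{equation}
\end{Lemma}

\begin{proof}
Write $v_j(t-\sigma)-v_i(t)=(v_j-v_i)(t-\sigma)-(v_i(t)-v_i(t-\sigma))$ in \eqref{sys}. Since $\dot{\bar\varphi}(t)=\int(\varphi(t)-\varphi(t-\sigma))\,d\mu$, we obtain
\[
\dot u_i(t)=F_i(t)-\int S_i(t-\sigma)\,(v_i(t)-v_i(t-\sigma))\,d\mu(\sigma).
\]
Dividing by $S_i(t)$ gives \eqref{id} with
\[
\Er_i(t)=\int\Big(1-\frac{S_i(t-\sigma)}{S_i(t)}\Big)(v_i(t)-v_i(t-\sigma))\,d\mu(\sigma).
\]
The values of $1+|x_i-x_j|$ on $[t-\tau,t]$ are comparable to one another, so \eqref{err} follows from the bound on $\psi'$.
\end{proof}

Finally, we record the identity behind the tangential motion described in the introduction. We write $\hat z=z/|z|$ and $u^\perp=u-(u\cdot\hat z)\hat z$.

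\begin{Lemma}\label{radial}
Let $g>0$ be smooth, let $\Gamma'=1/g$, and put $Q(z,u)=\frac{g(|z|)}{2|z|}|u^\perp|^2$. If $z\neq0$ and $\dot z=-g(|z|)\dot u+\xi$, then
\begin{equation}\label{rad}
\frac d{dt}\big[\Gamma(|z|)+u\cdot\hat z+Q\big]=\Big(\frac{\hat z}{g}+\frac{u^\perp}{|z|}\Big)\cdot\xi+\nabla_zQ\cdot\dot z .
\end{equation}
\end{Lemma}

\begin{proof}
The derivatives of the three terms are
\[
-\hat z\cdot\dot u+\frac{\hat z\cdot\xi}g,\qquad
\hat z\cdot\dot u+\frac{u^\perp\cdot(\xi-g\dot u)}{|z|},\qquad
\frac{g\,u^\perp\cdot\dot u}{|z|}+\nabla_zQ\cdot\dot z .\qedhere
\]
\end{proof}

\section{Convergence of the velocities}\label{s3}

For comparison, we begin with leaders whose speed is not restricted.

\begin{Proposition}\label{free}
In any HL-flock, every solution with $|f(t)|=O(t^{-p})$ and $p>2\beta$ aligns. In any HL-flock there is a solution with $|f(t)|=(1+t)^{-2\beta}$ that does not align.
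\end{Proposition}

\begin{proof}
We may assume $p<1$. By \eqref{L1} we have $R\le C+CR^\alpha\theta$, so $R(T)^\alpha=O(T^{\alpha(1-p)/(1-\alpha)})$. This exponent is less than $p$ when $p>\alpha$, and \eqref{crit} applies.

For the second claim, let agents $1$ and $2$ start at rest at one point and move on a line, with $f=(1+t)^{-\alpha}$. Put $y=x_1-x_2$ and $a(t)=\int\psi_{21}(t-\sigma)\,d\mu$. Since $v_1$ is non-decreasing, $\dot v_2\le a\dot y$. Hence $\ddot y\ge-a\dot y$, and so $\dot y\ge0$. If $\dot y\to0$, then $y=o(t)$ and $a\le C\psi(y)$. It follows that $v_2\le C\int_0^y\psi=o(t^{1-\alpha})$. This is a contradiction, because $v_1\asymp t^{1-\alpha}$.
\end{proof}

In the rest of this section all speeds are at most $V$. Constants depend on the solution only through $V$ and $R(0)$.

We recall Young's inequality \cite{Young}. Let $\eta>1/2$ and let $\ell$ be continuous and non-decreasing. Suppose that, on every subinterval of $[s,t]$, the increments of $\Phi$ and $y$ are bounded by $K_1(\Delta\ell)^\eta$ and $K_2(\Delta\ell)^\eta$. Then
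\begin{equation}\label{young}
\Big|\int_s^t(\Phi-\Phi(s))\,dy\Big|\le C_\eta K_1K_2\,(\ell(t)-\ell(s))^{2\eta}.
\end{equation}

Fix $T\ge\tau$ and put $y_i=x_i-x_1$. Let $R_n$ and $w_n$ be the quantities $R(T)$ and $w$ for the subflock $[1,\dots,n]$, and introduce the clock
\[
\ell_n(t)=R_n^{-\alpha}\int_\tau^t\Big(w_n(s)+\int_{s-\tau}^sw_n\Big)ds .
\]
By \eqref{L1} and the bound on the speeds,
\begin{equation}\label{clock}
\ell_n(T)\le C\min\{\theta(T),\,R_n^{-\alpha}T\}.
\end{equation}
The following lemma holds however closely the agents pass one another.

\begin{Lemma}\label{holder}
Let $1/2<\eta<1$. For $i\le n$ and $\tau\le s\le t\le T$,
\[
|y_i(t)-y_i(s)|\le C\,\Omega(s,t),\qquad \Omega(s,t):=R_n^\alpha(\ell_n(t)-\ell_n(s))^\eta .
\]
\end{Lemma}

\begin{proof}
Write $A=R_n^\alpha$. We have $y_1=0$. Assume the estimate for all $j<i$, with constant $K\ge1$. Let $M$ be the best constant for $y_i$. It is finite because $|\Delta y_i|\le A\,\Delta\ell_n$. We may suppose that $M\ge12NK$.

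Choose $s<t$ with $D:=|y_i(t)-y_i(s)|>M\Omega/2$, where $\Omega=\Omega(s,t)$. Then $\Delta\ell:=\ell_n(t)-\ell_n(s)>1$, since otherwise $D\le\Omega$. Therefore
\begin{equation}\label{h1}
1\le A\le\Omega\le D,\qquad A^2\Delta\ell\le\Omega^2 .
\end{equation}

Divide $(0,D)$ into $N$ equal open intervals. One of them contains none of the numbers $|y_j(s)-y_i(s)|$, $j\in\Le(i)$. Let $I\subset[s,t]$ be a time interval during which $|y_i(\cdot)-y_i(s)|$ crosses the middle third of that interval without leaving it. The increment of $y_i$ over $I$ has length at least $D/(3N)$. Moreover, on $I$,
\[
|y_i-y_j|\ge\frac D{3N}-K\Omega\ge\frac D{6N},\qquad j\in\Le(i).
\]

We integrate \eqref{id} over $I$, in the form $\dot y_i=\sum_j\pi_{ij}\dot y_j-\dot u_i/S_i-\dot{\bar v}_i+\Er_i$. On a subinterval $[s',t']$ of $I$, the increments of the functions $\log\psi_{ij}$, and hence those of the $\pi_{ij}$, are at most
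\[
C(M+K)\,\Omega(s',t')/D\le C\,\Omega(s',t')/\Omega .
\]
So \eqref{young} gives $|\int_I\pi_{ij}\,dy_j|\le CK\Omega$.

On $I$ we also have $1/S_i\le A$ and $|\dot S_i|/S_i\le Cw_n/D$. An integration by parts, \eqref{err} and \eqref{h1} bound the integrals of the other three terms by $CA+CA^2\Delta\ell/D\le C\Omega$. Thus $D\le CK\Omega$, that is, $M\le CK$.
\end{proof}

\begin{Theorem}\label{upper}
Let $d\ge1$ and $\gamma_n=\gamma\,(1-\frac13p_*^{\,n-1})$. Consider a solution of \eqref{sys} in an HL-flock of $N$ agents, with $v_1$ bounded. For every $\varepsilon>0$ and $T\ge0$,
\begin{equation}\label{growth}
R(T)\le C_\varepsilon\,\theta(T)^{\gamma_N+\varepsilon},\qquad R(T)\le C_\varepsilon(1+T)^{\frac1{2-2\beta}+\varepsilon}.
\end{equation}
If moreover $|f(t)|=O(t^{-p})$ with $p>\alpha\gamma_N/(1+\alpha\gamma_N)$, the solution aligns. In particular $p_N\le p_*-c\,p_*^{\,N}$, where $c>0$ depends only on $\beta$.
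\end{Theorem}

\begin{proof}
Lemma \ref{holder} and \eqref{clock} give $R\le C+CR^{\alpha(1-\eta)}T^\eta$. Taking $\eta$ close to $1/2$, we obtain the second bound in \eqref{growth}.

We prove the first bound for $R_n$ by induction on $n$, starting from $R_1=1$. Write $r=R_{n-1}$, $R=R_n$, $\theta=\theta(T)$, $z=y_n$ and $u=u_n$. We may assume that $R$ exceeds a large multiple of $r+R(0)$. Then there is an interval $I\subset[2\tau,T]$ on which $|z|$ passes from $R/4$ to $R/2$ and stays between these values. On $I$, and during the time $2\tau$ before it, agent $n$ is at distance $\asymp R$ from each of its leaders. Lemma \ref{vel} then gives $|\dot v_n|+|F_n|\le CR^{-\alpha}G$ on $I$ and during the time $\tau$ before it. Hence, for $j<n$,
\begin{equation}\label{tv}
\int_I|\dot u|+|\dot{\bar v}_n|\le C\theta,\quad \int_I|\dot z|\le CR^\alpha\theta,\quad \int_I|\dot y_j|\le Cr^\alpha\theta,\quad \int_I|\Er_n|\le CR^{\alpha-1}\theta .
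\end{equation}

Let $g=1/(k\psi)$, where $k=\#\Le(n)$. By \eqref{id}, Lemma \ref{radial} applies with
\[
\xi=\sum_{j\in\Le(n)}\pi_{nj}\dot y_j+\Big(g-\frac1{S_n}\Big)\dot u-\dot{\bar v}_n+\Er_n .
\]
Over $I$, the bracket in \eqref{rad} increases by at least $cR^{1-\alpha}-C$. We now estimate the integral of the right-hand side.

Since $|\nabla_zQ|\le CR^{\alpha-2}$, the last term contributes at most $CR^{2\alpha-2}\theta$. Since $|g-1/S_n|\le CR^{\alpha-1}r\le Cr^\alpha$, we have $\int_I|\xi|\le Cr^\alpha\theta$. So the term with $u^\perp$ contributes at most $Cr^\alpha\theta/R$. It remains to treat the four parts of $\hat z\cdot\xi/g$.

\emph{First part.} The function $\Phi=\pi_{nj}\hat z/g$ is $O(R^{-\alpha})$, and its Lipschitz constant with respect to the positions is $O(R^{-1-\alpha})$. Use the clock $\ell=\ell_n+\ell_{n-1}$, for which $\ell(T)\le C\theta$. Lemma \ref{holder} gives $|\Delta\Phi|\le CR^{-1}(\Delta\ell)^\eta$ and $|\Delta y_j|\le Cr^\alpha(\Delta\ell)^\eta$. By \eqref{young},
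\[
\Big|\int_I\Phi\cdot dy_j\Big|\le CR^{-\alpha}r+CR^{-1}r^\alpha\theta^{2\eta}.
\]

\emph{Second part.} The function $(1-1/(gS_n))\hat z$ of $z$ and the $y_j$ vanishes when all $y_j=0$. Its derivatives of order $l$ are $O(R^{-l})$, so its gradient in $z$ is $O(r/R^2)$. By \eqref{tv} its total variation on $I$ is at most $C(rR^{\alpha-2}+r^\alpha R^{-1})\theta\le Cr^\alpha\theta/R$. Integrating by parts against the bounded function $u$, we get a contribution of at most $C+Cr^\alpha\theta/R$.

\emph{Last two parts.} The total variation of $\hat z/g$ is at most $C\theta/R$, so $\dot{\bar v}_n$ contributes at most $C+C\theta/R$. By \eqref{tv}, $\Er_n$ contributes at most $C\theta/R$.

Altogether, $R^{1-\alpha}\le C(1+R^{-\alpha}r+R^{-1}r^\alpha\theta^{2\eta}+R^{2\alpha-2}\theta)$, and therefore
\[
R\le C\Big(r+(r^\alpha\theta^{2\eta})^{\frac1{2-\alpha}}+\theta^{\frac1{3-3\alpha}}\Big).
\]
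The sequence $\gamma_n$ is increasing, with $\gamma_1=1/(3-3\alpha)$ and $\gamma_n=(1+\alpha\gamma_{n-1})/(2-\alpha)$. Taking $\eta$ close to $1/2$ completes the induction.

For the alignment we may assume $p<1$. Then $\theta(T)=O(T^{1-p})$. The hypothesis on $p$ says that $\alpha(1-p)\gamma_N<p$, so \eqref{crit} applies. Finally,
\[
p_*-\frac{\alpha\gamma_N}{1+\alpha\gamma_N}\ge\frac{\alpha(\gamma-\gamma_N)}{(1+\alpha\gamma)^2}=c\,p_*^{\,N}.\qedhere
\]
\end{proof}

\section{The case of an escaping leader}\label{s4}

We now construct the examples. We work in $\R^3$, regarded as a subspace of $\R^d$, and we fix a speed bound $V>0$.

\medskip\noindent\textbf{The flock.}
Besides the ultimate leader there are levels $n=0,1,\dots,L$. Level $n$ consists of two pairs of agents, labelled $(n,1)$ and $(n,2)$, so $N=4L+5$. The four agents of level $0$ follow only agent $1$, and they have the same initial data as agent $1$. We call their common trajectory $(x_0,v_0)$.

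For $n\ge1$ and $k=1,2$, the agents of pair $(n,k)$ follow $k$ agents from each of the two pairs of level $n-1$. The two agents of a pair have the same leaders and the same initial data, and hence a common position $x_{n,k}$. Put
\[
z_{n,k}=x_{n,k}-\tfrac12(x_{n-1,1}+x_{n-1,2}),\qquad m_n=\tfrac12(x_{n,1}-x_{n,2}).
\]
Then $m_0=0$, and $m_n=\frac12(z_{n,1}-z_{n,2})$ for $n\ge1$.

When $n\ge1$ and $k$ are fixed, we write $z=z_{n,k}$ and $m=m_{n-1}$, and we drop the agent's index from $u$, $\bar v$ and $\Er$. Identity \eqref{id} becomes
\begin{equation}\label{zeq}
\dot z=-P\dot u+q\dot m-\dot{\bar v}+\Er,
\end{equation}
where
\[
P=\frac1{k\,(\psi(|z-m|)+\psi(|z+m|))},\qquad q=\frac{\psi(|z-m|)-\psi(|z+m|)}{\psi(|z-m|)+\psi(|z+m|)} .
\]
We will measure the radial position of the pair by the function
\[
J=\log P+\Theta,\qquad \Theta=\frac{\alpha}{|z|^2}\Big((\hat z\cdot m)^2-\frac12|m|^2\Big).
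\]

\medskip\noindent\textbf{The scales.}
The motion consists of turns, numbered by the integers $s\ge s_0$. Set
\[
\nu=\frac5{\min\{\alpha,1-\alpha\}},\qquad \delta=\frac\gamma{L+2\nu},\qquad \Lambda=s^\delta,\qquad r_n=\Lambda^{\nu+n}.
\]
Since $r_L=s^\gamma\Lambda^{-\nu}$, for $1\le n\le L$ we have
\begin{equation}\label{sc1}
\max\big\{r_n^{-\alpha},\ r_n^{\alpha-1},\ r_n^\alpha s^{-\alpha\gamma},\ r_n^{2-2\alpha}s^{-1}\big\}\le\Lambda^{-5}.
\end{equation}

Turn $s$ occupies the interval $[t_s,t_{s+1}]$, where $t_{s_0}=2\tau$ and $t_{s+1}=t_s+2s^{\alpha\gamma}$. The turn is called \emph{fast} if $s$ is a power of $2$, and \emph{slow} otherwise. Put
\[
\phi=s^{-\alpha\gamma}\ \text{ in a slow turn},\qquad \phi=\Lambda r_L^{-\alpha}=s^{-\alpha\gamma}\Lambda^{1+\alpha\nu}\ \text{ in a fast turn}.
\]
Let $\gamma'=(\gamma_2+\gamma)/2<\gamma$. We take $L\ge L_0(\beta)$, so that $\delta$ is small enough to give, for both values of $\phi$,
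\begin{equation}\label{sc2}
s^{\alpha\gamma'}\phi\le\Lambda^{-5},\qquad r_1\phi\le1,\qquad r_1^3\le s/\Lambda .
\end{equation}

From now on, constants may depend on $\beta$, $\tau$, $V$ and $L$. They do not depend on $s$, on $s_0$ or on the choices made by the leader. The symbol $o(1)$ refers to $s\to\infty$, with the same uniformity, and $s_0$ is taken large.

\medskip\noindent\textbf{The loops.}
All agents are at rest until $t_{s_0}$. During the first $1/\phi$ units of time of turn $s$, the velocity $v_1$ describes a closed curve based at $0$. The leader then rests until $t_{s+1}$. We prescribe the two moments
\[
\ba=\frac12\oint v_1\times dv_1,\qquad \bb=\oint|v_1|^2\,dv_1 .
\]
Note that $\oint(y\cdot v_1)\,dv_1=\ba\times y$ for every fixed $y\in\R^3$.

There is $a_0>0$ such that any $\ba,\bb$ with $|\ba|,|\bb|\le a_0$ can be realized with $f$ smooth, $|f|\le C\phi$ and $\max|v_1|=V$. Indeed, a circle with centre $y$ and area vector $\ba'$ has moments $\ba'$ and $2\ba'\times y$. Choose $y\perp\bb$ with $|y|=V/2$, and let $\ba'=y\times\bb/V^2$. Use three circles with centres $0,y,-y$ and area vectors $\ba,\ba',-\ba'$. Join them to the origin by segments travelled in both directions, and add one such segment of length $V$. Parametrize the curve with a stop at each corner and at both ends.

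\begin{Definition}\label{pos}
Let $c_k=(2k)^{1/\alpha}$, and define
\[
h_{n,k}=\Lambda^{4-2\alpha}\big(J(z_{n,k},m_{n-1})-\alpha\log r_n\big)\quad\text{at time }t_s .
\]
The flock is \textbf{in position} at $t_s$ if, for all agents $i$ and all $1\le n\le L$, $k=1,2$:
\begin{enumerate}
\item[(i)] $|v_i|\le s^{-3\gamma}$ on $[t_s-2\tau,t_s]$;
\item[(ii)] $\frac12c_kr_n\le|z_{n,k}(t_s)|\le2c_kr_n$;
\item[(iii)] $|h_{n,k}|\le1$.
\end{enumerate}
\end{Definition}

Write $r=r_n$. Under (ii) we have $|m|\le Cr/\Lambda$. The function $P$ is even in $m$ and $q$ is odd in $m$. Taylor expansion in $m$, together with $r^{-2}\le\Lambda^{-10}$, gives
\begin{equation}\label{taylor}
\begin{gathered}
P=\frac{|z|^\alpha}{2k}\big(1+O(\Lambda^{-2})\big),\qquad q=\frac{\alpha\,\hat z\cdot m}{|z|}+O(\Lambda^{-3}),\qquad
\nabla_z\log P=\frac{\alpha\hat z}{|z|}+O\Big(\frac{\Lambda^{-2}}r\Big),\\
\nabla_m\log P=\frac{\alpha}{|z|^2}\big(m-(\alpha+2)(\hat z\cdot m)\hat z\big)+O\Big(\frac{\Lambda^{-3}}r\Big).
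\end{gathered}
\end{equation}
The function $\Theta$ was chosen so that
\begin{equation}\label{cancel}
q\,\nabla_z\log P+\nabla_m\log P+\nabla_m\Theta=O(\Lambda^{-3}/r).
\end{equation}
Since $\Theta=O(\Lambda^{-2})$, a flock in position satisfies, at time $t_s$,
\begin{equation}\label{tuned}
P=r_n^\alpha\big(1+O(\Lambda^{-2})\big),\qquad |z_{n,k}|=c_kr_n\big(1+O(\Lambda^{-2})\big).
\end{equation}
So the two pairs of a level have almost the same value of $P$, but different radii. The first fact will keep $m_n$ almost still during a turn. The second will allow the leader to steer the two pairs independently.

\begin{Lemma}\label{apriori}
Let the flock be in position at $t_s$. Then (i) and (ii) hold at $t_{s+1}$. During turn $s$, an agent of level $n\ge1$ stays at distance $\asymp r_n$ from its leaders, and
\begin{equation}\label{ap}
\begin{gathered}
\int|\dot z|\le Cr_n^\alpha,\qquad \int|\dot u|\le C,\qquad \int|\Er|\le Cr_n^{\alpha-1}\phi,\\
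|u-v_1|\le C(r_n^\alpha\phi+\Lambda^{-5}),\qquad |\bar v-\bar\tau u|\le C\phi,
\end{gathered}
\end{equation}
where the integrals are taken over the turn.
\end{Lemma}

\begin{proof}
We begin with level $0$. Let $\rho=1+\max|x_0-x_1|$, the maximum being over $[t_s-2\tau,t_{s+1}]$. Since $\theta(t_{s+1})\le Cs$, Theorem \ref{upper} for two agents gives $\rho\le Cs^{\gamma'}$. Apply Lemma \ref{vel} to these two agents, with $t_0=t_s$ and $A=\rho^\alpha$. By (i) and \eqref{sc2},
\[
G\le C\rho^\alpha\phi\le C\Lambda^{-5},\qquad \int G\le C\rho^\alpha .
\]
Hence $1+|x_0-x_1|\ge\max\{1,\rho-C\rho^\alpha\}\ge\rho/C$ on the interval above, and so $|\dot v_0|\le C\rho^{-\alpha}G$. We conclude that
\[
|v_0-v_1|\le C\Lambda^{-5},\qquad |\dot v_0|\le C\phi,\qquad \int|\dot v_0|\le C .
\]

Next, suppose that $|z_{l,k}|\le3c_kr_l$ for all $l,k$, from $t_s$ up to some time in the turn. Up to that time, Lemma \ref{vel} applies to the levels $0,\dots,n$, with level $0$ as ultimate leader and $A=Cr_n^\alpha$. The new function $G$ satisfies $G\le Cr_n^\alpha\phi$ and $\int G\le Cr_n^\alpha$. Thus $\int|\dot z_{n,k}|\le Cr_n^\alpha=o(r_n)$, and by continuity the supposition holds for the whole turn.

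Together with \eqref{tuned}, this gives (ii) at $t_{s+1}$ and the claim about the distances. Consequently $|\dot v_i|+|F_i|\le Cr_n^{-\alpha}G\le C\phi$ for the agents $i$ of level $n$. On $[t_s-\tau,t_s]$ these two quantities are $O(s^{-3\gamma})$, by (i). The bounds \eqref{ap} now follow from the definitions of $u$ and $\bar v$ and from \eqref{err}.

Finally, the leader rests during the second half of the turn, and all the values of $A$ used above are $O(\Lambda^{-5}s^{\alpha\gamma})$. So $v_0$ and $\dot v_0$ are $O(e^{-c\Lambda^5})$ in the last third of the turn. With a smaller $c$, the same bound then holds for all velocities in the last quarter. This proves (i) at $t_{s+1}$.
\end{proof}

We can now compute the effect of one turn. Let
\[
\epsilon_n=r_n^{2\alpha-2},\qquad \omega_k=\alpha/c_k^2,\qquad M_n=\tfrac12(c_1\hat z_{n,1}-c_2\hat z_{n,2}).
\]
Below, $\Delta$ denotes the increment from $t_s$ to $t_{s+1}$, and the right-hand sides are evaluated at $t_s$.

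\begin{Lemma}\label{turn}
Let the flock be in position at $t_s$. If the turn is slow, then
\begin{align}
\Delta\hat z_{n,k}&=\epsilon_n\big[\omega_k\,\ba\times\hat z_{n,k}+o(1)\big],&&1\le n\le L,\label{T1}\\
\Delta h_{n,k}&=\epsilon_{n-1}\big[2\omega_k^2\,(\hat z_{n,k}\cdot M_{n-1})\,M_{n-1}\cdot(\ba\times\hat z_{n,k})+o(1)\big],&&2\le n\le L.\label{T2}
\end{align}
If the turn is fast, then all $\Delta\hat z_{n,k}$ and $\Delta h_{n,k}$ are $o(1)$. In both cases
\begin{equation}\label{T3}
\Delta h_{1,k}=-\frac{\alpha^2}{2c_k^3}\,\Lambda^{4-2\alpha}r_1^{3\alpha-3}\big[\hat z_{1,k}\cdot\bb+o(1)\big].
\end{equation}
\end{Lemma}

\begin{proof}
Write $r=r_n$, and let the superscript $0$ denote values at $t_s$. The scales change by factors $1+O(1/s)$ from one turn to the next, so
\begin{equation}\label{hJ}
\Delta h_{n,k}=\Lambda^{4-2\alpha}\big[(1+o(1))\Delta J+O(1/s)\big].
\end{equation}
By \eqref{ap} and \eqref{sc1}, in any turn $|\Delta\hat z|+|\Delta J|\le Cr^{\alpha-1}\le C\Lambda^{-5}$. This proves the claim about fast turns. We also note that $u$ and $\bar v$ are $O(s^{-3\gamma})=O(r^{-3})$ at both ends of a turn.

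\smallskip
\emph{Step 1: the displacement in a slow turn.} We show by induction on $n$ that
\begin{equation}\label{ind}
\osc m_n\le C\Lambda^{-2}r_n^\alpha,\qquad |\Delta m_n|\le Cr_n^{2\alpha-1},
\end{equation}
the oscillation being taken over the turn. For $n=0$ both left-hand sides vanish. Assume \eqref{ind} for $n-1$, so that $\osc m\le C\Lambda^{-2-\alpha}r^\alpha$.

By \eqref{ap} and \eqref{sc1}, we have $|u-v_1|\le C\Lambda^{-5}$. The total variations of $P$ and $q$ over the turn are $O(r^{2\alpha-1})$ and $O(r^{\alpha-1})$. Integrate \eqref{zeq} from $t_s$ to $t$, treating $q\dot m$ by parts. Using \eqref{sc1} again, we get
\begin{equation}\label{first}
z(t)-z^0=-P^0v_1(t)+O(\Lambda^{-2-\alpha}r^\alpha).
\end{equation}
Subtracting these relations for $k=1,2$ and using \eqref{tuned}, we obtain the first bound in \eqref{ind}. From \eqref{first} we also get
\[
P(t)-P^0=-(P\nabla_zP)^0\cdot v_1(t)+O(\Lambda^{-2-\alpha}r^{2\alpha-1}).
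\]

Now integrate over the whole turn. Up to errors $O(\Lambda^{-2-\alpha}r^{2\alpha-1})$,
\[
-\int P\,du\approx\int u\,dP\approx\int v_1\,dP=-\int(P-P^0)\,dv_1\approx\ba\times(P\nabla_zP)^0 .
\]
An integration by parts gives $|\int(q-q^0)\,dm|\le Cr^{\alpha-1}\osc m$, which is an error of the same size. The last two terms of \eqref{zeq} contribute $O(r^{\alpha-1})=O(\Lambda^{-5}r^{2\alpha-1})$. Therefore
\begin{equation}\label{second}
\Delta z=\ba\times(P\nabla_zP)^0+q^0\Delta m+O(\Lambda^{-2-\alpha}r^{2\alpha-1}).
\end{equation}
Here $|\Delta m|\le C\Lambda^{1-2\alpha}r^{2\alpha-1}$ and $|q^0|\le C/\Lambda$. So \eqref{taylor} and \eqref{tuned} yield
\begin{equation}\label{third}
\Delta z=\epsilon_n|z^0|\,\big[\omega_k\,\ba\times\hat z^0+O(\Lambda^{-\alpha})\big].
\end{equation}
This proves the second bound in \eqref{ind}, and also \eqref{T1}.

\smallskip
\emph{Step 2: proof of \eqref{T2}.} Expand $\Delta J$ at $(z^0,m^0)$. The second derivatives of $J$ are $O(r^{-2})$, so the remainder is $O(\Lambda^2\epsilon_n^2)=O(\Lambda^{-8}\epsilon_n)$. Insert \eqref{second} into the term $\nabla_z\log P\cdot\Delta z$. The first term of \eqref{second} is exactly orthogonal to $\nabla_z\log P$. Hence
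\[
\Delta J=\nabla_z\Theta\cdot\Delta z+\big(q\nabla_z\log P+\nabla_m\log P+\nabla_m\Theta\big)\cdot\Delta m+O(\Lambda^{-2-\alpha}\epsilon_n).
\]
By \eqref{cancel}, the middle term is $O(\Lambda^{-2-2\alpha}\epsilon_n)$. Since $|\nabla_z\Theta|\le C\Lambda^{-2}/r$, formula \eqref{third} gives
\[
\Delta J=\frac{2\alpha\omega_k\epsilon_n}{|z|^2}\,(\hat z\cdot m)\,m\cdot(\ba\times\hat z)+O(\Lambda^{-2-\alpha}\epsilon_n).
\]
By \eqref{tuned}, $m=r_{n-1}(M_{n-1}+o(1))$ and $|z|=c_kr_n(1+o(1))$. Also $1/s\le\Lambda^{-5}\epsilon_n$ and $\Lambda^{2-2\alpha}\epsilon_n=\epsilon_{n-1}$. So \eqref{T2} follows from \eqref{hJ}.

\smallskip
\emph{Step 3: proof of \eqref{T3}.} Now $r=r_1$ and $m=0$, so $P$ is a function of $|z|$ and $J=\log P$. Put $g=P+\bar\tau$ and $\tilde z=z+\bar v-\bar\tau u$. By \eqref{zeq}, \eqref{ap} and \eqref{sc2},
\[
\dot{\tilde z}=-g(|\tilde z|)\dot u+\xi,\qquad \int|\xi|\le Cr^{\alpha-1}\phi\le Cr^{\alpha-2},\qquad u-v_1=o(1).
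\]
Integrate \eqref{rad}, written for $\tilde z$, over the turn. The terms containing $\xi$ contribute $O(r^{-2})$. At the two ends we may replace $\tilde z$ by $z$ and $u$ by $0$, at a cost $O(r^{-3})$. In the remaining term $-\int g\nabla_zQ\cdot du$ we freeze $\tilde z$ at $z^0$ and replace $u$ by $v_1$. This costs $o(r^{2\alpha-2})$, because $u$ and $v_1$ have bounded total variation.

With $\varphi=g/|z|$ and $v_1^\parallel=v_1\cdot\hat z$, we have
\[
\nabla_zQ(z,v_1)\cdot dv_1=\frac{\varphi'}2|v_1^\perp|^2\,dv_1^\parallel-\frac{\varphi}{2|z|}\,v_1^\parallel\,d|v_1^\perp|^2 .
\]
Moreover $\varphi'+\varphi/|z|=g'/|z|$ and $\oint|v_1^\perp|^2dv_1^\parallel=\hat z\cdot\bb$. Therefore
\[
\Delta\Gamma(|z|)=-\frac{gg'}{2|z|}\,\hat z\cdot\bb+o(r^{2\alpha-2}).
\]
Up to factors $1+o(1)$, we have $dJ/d\Gamma=\alpha g/|z|$, $g'=\alpha g/|z|$, $g=r^\alpha$ and $|z|=c_kr$. By \eqref{sc2}, $1/s=o(r^{3\alpha-3})$. So \eqref{T3} follows from \eqref{hJ}.
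\end{proof}

According to \eqref{T1} and \eqref{T2}, the directions of level $n$ and the radial variables of level $n+1$ evolve at the same rate $\epsilon_n$. We show that they can be steered together with zero net area.

Fix orthonormal vectors $E_1,E_2\in\R^3$. For $Y=(e_1,e_2,h_1,h_2)\in S^2\times S^2\times\R^2$, put $M=\frac12(c_1e_1-c_2e_2)$ and
\[
\mathcal F(Y)\ba=(\omega_1\ba\times e_1,\ \omega_2\ba\times e_2,\ \chi_1,\ \chi_2),\qquad \chi_k=2\omega_k^2(E_k\cdot M)\,M\cdot(\ba\times E_k).
\]
Let $Y_*=(E_1,E_2,0,0)$.

\begin{Lemma}\label{control}
For every $\kappa>0$ there is $\kappa'\in(0,\kappa)$ with the following property. If $|Y(0)-Y_*|\le\kappa'$, there is a measurable control $\ba:[0,1]\to\R^3$ with $|\ba|\le\kappa$ and $\int_0^1\ba=0$, such that the solution of $\dot Y=\mathcal F(Y)\ba$ stays within distance $\kappa$ of $Y_*$ and satisfies $Y(1)=Y_*$.
\end{Lemma}

\begin{proof}
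Adjoin a variable $B\in\R^3$ with $\dot B=\ba$. We show that the extended system on $S^2\times S^2\times\R^5$ is bracket generating. By the Chow--Rashevskii theorem, its control distance then induces the usual topology \cite[Chapter 2]{Mont}. Joining $(Y(0),0)$ to $(Y_*,0)$ by a short path proves the lemma.

Let $D^k_\ba$ be the rotation field $\ba\times e_k$ on the $k$-th sphere. These fields span $\mathfrak s=so(3)\oplus so(3)$, which acts on the space $\mathcal P$ of polynomial functions of degree at most $2$ on $S^2\times S^2$. We have
\begin{equation}\label{chi}
\chi_k=-\omega_k^2\,(D^1_\ba+D^2_\ba)(E_k\cdot M)^2 .
\end{equation}
The control fields are $D_\ba+\Phi_\ba$, where $D_\ba=\omega_1D^1_\ba+\omega_2D^2_\ba$ and $\Phi_\ba=(\chi_1,\chi_2,\ba)\in\mathcal P^5$. The Lie algebra $\mathfrak g$ that they generate consists of fields $D+\Phi$ with $D\in\mathfrak s$ and $\Phi\in\mathcal P^5$, and
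\[
[D+\Phi,D'+\Phi']=[D,D']+D\Phi'-D'\Phi .
\]

Since $\omega_1$ and $\omega_2$ are distinct and nonzero, the $D_\ba$ and their first brackets span $\mathfrak s$. Thus $\mathfrak g$ projects onto $\mathfrak s$. The kernel of this projection is a subspace of $\mathcal P^5$ invariant under $\mathfrak s$, and hence under $SO(3)\times SO(3)$. So the values of its elements form the same subspace $U\subset\R^5$ at every point. We have to show that $U=\R^5$.

Let $\lambda=(\lambda_1,\lambda_2,\lambda')\in\R\times\R\times\R^3$ be orthogonal to $U$. Setting $\zeta(D)=\lambda\cdot\Phi$ for $D+\Phi\in\mathfrak g$ defines a linear map $\zeta:\mathfrak s\to\mathcal P$ with $\zeta([D,D'])=D\zeta(D')-D'\zeta(D)$. Whitehead's first lemma \cite[Chapter III]{Jac} states that any such map from a semisimple Lie algebra to a finite-dimensional module has the form $\zeta(D)=DW$, with $W$ in the module. By \eqref{chi}, with $H=-\sum_k\lambda_k\omega_k^2(E_k\cdot M)^2$, this gives
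\[
D^1_\ba(H-\omega_1W)+D^2_\ba(H-\omega_2W)+\lambda'\cdot\ba=0\qquad\text{for all }\ba .
\]
Evaluating at $e_1=e_2=\ba/|\ba|$, we find $\lambda'=0$.

Let $e_1\cdot B_ke_2$ be the part of $H-\omega_kW$ that is odd in both $e_1$ and $e_2$. The corresponding part of the last equation says that $\ba\times B_1y=B_2(\ba\times y)$ for all $\ba,y\in\R^3$. Taking $y=\ba$ shows that every vector is an eigenvector of $B_1$. Hence $B_1$ is a scalar matrix, and then $B_2=B_1$. Since $\omega_1\ne\omega_2$, the part of $H$ that is odd in both variables is also given by a scalar matrix. But this matrix is
\[
\frac{c_1c_2}2\sum_k\lambda_k\omega_k^2\,E_k\otimes E_k,
\]
which has rank at most $2$. It must therefore vanish, so $\lambda=0$.
\end{proof}

\begin{Theorem}\label{lower}
Let $d\ge3$. There are constants $L_0$ and $C_0$, depending only on $\beta$, with the following property. For every $L\ge L_0$, every $V>0$ and every delay measure $\mu$, there is a solution of \eqref{sys} with $N=4L+5$ agents, all initially at rest, such that
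\[
|v_1|\le V,\qquad |f(t)|=O\big(t^{-p_*+C_0/L}\big),\qquad \limsup_{t\to\infty}|v_N(t)-v_1(t)|\ge V,
\]
and, for some $c>0$ and all large $t$,
\[
\max_{i,j}|x_i(t)-x_j(t)|\ge c\,t^{\frac1{2-2\beta}-\frac{C_0}L}.
\]
In particular $p_N\ge p_*-C/N$ for all $N\ge2$, where $C$ depends only on $\beta$.
\end{Theorem}

\begin{proof}
We choose the moments of the loops so that the flock stays in position for ever. For $1\le n\le L$ let
\[
Y_n(s)=(\hat z_{n,1},\hat z_{n,2},h_{n+1,1},h_{n+1,2})\quad\text{at time }t_s .
\]
Here $h_{L+1,k}$ are auxiliary numbers, which start at $0$ and are increased by $\epsilon_L\chi_k$ in each turn. We also set $\hat z_{L+1,k}=E_k$.

The initial positions are chosen one level at a time, so that $\hat z_{n,k}=E_k$ and $h_{n,k}=0$ at $t_{s_0}$, with $|z_{n,k}|$ close to $c_kr_n$. This is possible by \eqref{taylor} and the intermediate value theorem. The flock is then in position at $t_{s_0}$, and $Y_n(s_0)=Y_*$.

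\smallskip
\emph{The feedback.} Let $\kappa_1=\min\{a_0,1\}/8$. Given $\kappa_n$, let $\kappa_n'$ be as in Lemma \ref{control}, and put $\kappa_{n+1}=\kappa'_n/(2C_*)$. The constant $C_*\ge1$ depends only on $\beta$ and is specified below.

For each $n$, divide the turns into consecutive \emph{$n$-blocks}, starting at $s_0$. A block that starts at $s'$ has $l=\lceil1/\epsilon_n(s')\rceil$ turns. By \eqref{sc1}, $l\to\infty$ and $l=o(s')$. So a block contains at most one fast turn, and $\epsilon_n=(1+o(1))/l$ on it.

Suppose that $|Y_n(s')-Y_*|\le\kappa_n'$. Let $\ba^*$ be the control given by Lemma \ref{control} for $\kappa=\kappa_n$ and the initial point $Y_n(s')$, and let $Y^*$ be its trajectory. On the block we define
\[
\ba_n(s'+i)=l\int_{i/l}^{(i+1)/l}\ba^*,\qquad 0\le i<l .
\]
Thus $|\ba_n|\le\kappa_n$, and $\ba_n$ has sum zero over each $n$-block. In turn $s$ the leader uses the moments
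\[
\ba=\sum_{n=1}^L\ba_n(s),\qquad \bb=\frac{a_0}2\sum_{k=1}^2\operatorname{sgn}(h_{1,k})E_k,
\]
with $\operatorname{sgn}0=1$. Both have length at most $a_0$, and $|\ba|\le1$.

We claim that, for every $s\ge s_0$:
\begin{enumerate}
\item[(a)] the flock is in position at $t_s$;
\item[(b)] $|Y_n(s)-Y_*|\le2\kappa_n$ for all $n$;
\item[(c)] $|Y_n(s)-Y_*|\le\kappa'_n$ if an $n$-block starts at $s$.
\end{enumerate}
Assume this up to $s$. Then the feedback is defined, and Lemmas \ref{apriori} and \ref{turn} apply, in all turns up to and including $s$.

\smallskip
\emph{Proof of (b) and (c) at $s+1$.} Fix $n$, and consider the $n$-block that contains $s$, with first turn $s'$ and length $l$. By (b), $|\hat z_{n+1,k}-E_k|\le2\kappa_{n+1}$. So in each slow turn of the block, up to $s$, formulas \eqref{T1} and \eqref{T2} give
\[
\Delta Y_n=\frac1l\Big[\mathcal F(Y_n)\sum_{n'=1}^L\ba_{n'}+O(\kappa_{n+1})+o(1)\Big],
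\]
where the constant in $O(\kappa_{n+1})$ depends only on $\beta$. We sum this over the turns of the block. A fast turn, if there is one, changes the result by $o(1)$.

The controls with $n'>n$ have total length at most $2\kappa_{n+1}$, so they contribute $O(\kappa_{n+1})$. The controls with $n'<n$ contribute $o(1)$. To see this, split the sum into $n'$-blocks, each of which has $O(\Lambda^{2\alpha-2}l)=o(l)$ turns. On a complete $n'$-block, $Y_n$ varies by $o(1)$ and $\ba_{n'}$ has sum zero. There are at most two incomplete blocks, and they contribute $o(1)$.

Hence, for $0\le i\le s+1-s'$,
\[
Y_n(s'+i)=Y_n(s')+\frac1l\sum_{i'<i}\mathcal F(Y_n(s'+i'))\,\ba_n(s'+i')+O(\kappa_{n+1})+o(1).
\]
The points $Y^*(i/l)$ satisfy the same relation with an error $O(1/l)$. The discrete Gronwall inequality gives
\[
|Y_n(s'+i)-Y^*(i/l)|\le C_*\kappa_{n+1}+o(1),
\]
with a constant $C_*\ge1$ that depends only on $\beta$. This is the constant used in the definition of $\kappa_{n+1}$. For $s_0$ large, the right-hand side is at most $\kappa'_n$. Since $|Y^*-Y_*|\le\kappa_n$ and $Y^*(1)=Y_*$, we obtain (b) and (c) at $s+1$.

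\smallskip
\emph{Proof of (a) at $s+1$.} Conditions (i) and (ii) of Definition \ref{pos} come from Lemma \ref{apriori}. For $n\ge2$, condition (iii) follows from (b).

For $n=1$, recall that $|\hat z_{1,k}-E_k|\le1/4$ at $t_s$. Therefore $\hat z_{1,k}\cdot\bb$ has the sign of $h_{1,k}$, and its modulus is at least $a_0/4$. By \eqref{T3}, the increment $\Delta h_{1,k}$ has the opposite sign and is $o(1)$. So $|h_{1,k}|\le1$ at $t_{s+1}$, and the claim is proved.

\smallskip
\emph{Conclusion.} For large $s$, the times in turn $s$ satisfy $t\asymp s^{1+\alpha\gamma}$. During that turn
\[
|f|\le Cs^{-\alpha\gamma+(1+\alpha\nu)\delta},\qquad \max_{i,j}|x_i-x_j|\ge c\,r_L=c\,s^{\gamma-\nu\delta}.
\]
Since $\delta\le\gamma/L$, $\alpha\gamma/(1+\alpha\gamma)=p_*$ and $\gamma/(1+\alpha\gamma)=1/(2-2\beta)$, these are the stated bounds on $f$ and on the diameter.

Agent $N$ belongs to level $L$, so $|\dot v_N|\le Cr_L^{-\alpha}$ by Lemma \ref{apriori}. The loop of a fast turn lasts $r_L^\alpha/\Lambda$. Hence $|v_N|\le s^{-3\gamma}+C/\Lambda=o(1)$ throughout that loop, while $|v_1|$ reaches the value $V$. As there are infinitely many fast turns, $\limsup|v_N-v_1|\ge V$.

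It follows that $p_{4L+5}\ge p_*-C_0/L$. Adding followers does not affect the original agents, so $p_N$ is non-decreasing in $N$. Since $p_N\ge0$, the bound $p_N\ge p_*-C/N$ holds for all $N$ after enlarging $C$.
\end{proof}

\begin{Remark}{\rm
Theorems \ref{upper} and \ref{lower} together give \eqref{main}. They determine the limit of $p_N$ for $d\ge3$, but not its individual values or the exact rate of convergence. The third dimension is needed in Lemma \ref{control}, because planar rotations commute. For $d=1,2$ we have proved only the upper bounds of Theorem \ref{upper}, and we do not know whether they are sharp as $N\to\infty$.}
\end{Remark}

\end{document}
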